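\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\title[On the spectra that a feedback can assign]{On the spectra that a feedback can assign\\ to a time-reversible system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93B55; Secondary 93D15, 93C20, 47D06}
\keywords{pole placement, boundary control, Riccati equation, wave equation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\Cont}{\mathcal{L}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\conv}{\rightsquigarrow}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
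\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem*{rks}{Remarks}
\newtheorem*{ex}{Example}
\begin{document}

\begin{abstract}
We extend Wonham's pole placement theorem to linear time-reversible systems in Hilbert spaces. We assume that the generator has a compact resolvent, that the control operator is admissible and that the system is exactly controllable, with minimal time $T_*$. We need no Riesz basis, no spectral gap and no bound on the number of inputs. If the control operator is bounded, every bounded displacement of the eigenvalues is produced by a bounded feedback. If it is unbounded, a feedback produces every bounded displacement $(d_j)$ such that $T_*\limsup|\im d_j|<\pi/2$, and a vibrating string shows that $\pi/2$ cannot be improved. For conservative systems, the (complex) feedback can be chosen so that the assigned spectrum determines the decay rate. As an application, we find all the spectra that a bounded distributed feedback can give to an exactly controllable wave equation on a smooth bounded domain. They depend only on the dimension and the volume.
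\end{abstract}
\maketitle

\section{Introduction}
Consider the control system
\begin{equation}\label{open}
\begin{cases}
x'(t)=Ax(t)+Bu(t),\\
x(0)=x_0,
\end{cases}
\end{equation}
in which $A$ generates a group on a Hilbert space, together with a state feedback
\begin{equation}\label{feedback}
u(t)=Fx(t).
\end{equation}
In finite dimension, W.~M. Wonham \cite{Wonham} proved that controllability allows one to place the eigenvalues of $A+BF$ at will. For a membrane or a plate, the corresponding problem is to prescribe the damping and the frequency of each of infinitely many modes.

This problem has a long history when $A$ has a Riesz basis of eigenvectors, the eigenvalues are well separated and the input is scalar (see \cite{Russell}, \cite{Sun}, \cite{Ho}, \cite{Rebarber}, \cite{XS}). The recent results obtained by Fredholm transformations have hypotheses of the same kind. Uniform shifts are treated in \cite{HL}, with finitely many inputs and growing gaps. Non-uniform shifts are treated, with a scalar input and gap conditions, in \cite{MK} and in the work of Gagnon and Zhang described in \cite[Section 11]{MK}. Such hypotheses exclude the wave equation in dimension two or more. A general theorem is known when $A$ is bounded \cite{Eckstein}.

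Feedbacks built from weighted Gramians require no information on the spectrum. They go back to \cite{Slemrod} for bounded control operators in Hilbert spaces. V.~Komornik \cite{K97} obtained arbitrarily large decay rates for unbounded ones, and the variant of J.~M. Urquiza \cite{Urquiza} reflects the whole spectrum in a vertical line. These feedbacks do not place the eigenvalues one by one. However, A.~Vest \cite{Vest} explained the well-posedness of Komornik's feedback by showing that its closed-loop generator is conjugate to a bounded perturbation of $-A^*$. This leads us to ask which perturbations can be obtained.

We show that there are enough of them to place the eigenvalues. Assume the four hypotheses of \cite{K97} and \cite{Vest}, which say that $A$ generates a group, $B$ is admissible and \eqref{open} is exactly controllable. Let $T_*$ be the minimal control time. Assume also that $A$ has a compact resolvent, with eigenvalues $\lambda_j$, and let $(d_j)$ be a bounded complex sequence. Theorem \ref{main} gives a feedback whose closed-loop eigenvalues are exactly the numbers $\lambda_j+d_j$, provided that $B$ is bounded or that
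\begin{equation}\label{kadec}
T_*\limsup_{j\to\infty}|\im d_j|<\frac{\pi}{2}.
\end{equation}
The conclusion can fail in the case of equality (Proposition \ref{sharp}). Thus a boundary control, unlike a distributed one, may have limited authority over the frequencies, whereas both can change the damping of the modes by any bounded sequence.

The real parts are moved in section \ref{Real}, through a Riccati equation whose unknown is a triangular operator. The imaginary parts are moved in section \ref{Imag}. In section \ref{Spec} we prove the main theorem, treat real systems and give examples. In section \ref{Growth} we show that, if $A$ is skew-adjoint, the feedback can be chosen so that the assigned spectrum gives the true decay rate.

\begin{rks}${}$
\begin{itemize}
\item For $T_*=2\pi$, condition \eqref{kadec} reads $\limsup|\im d_j|<1/4$. This is the constant of Kadec's theorem on bases of exponentials \cite{Kadec}, although our proof uses no such basis.
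\item For matrices, real parts are shifted by successive Lyapunov equations in \cite{Amin}, and the triangular factor of a Gramian is computed recursively in \cite{Hammarling}. Proposition \ref{riccati} is related to these procedures. What matters here is that its bounds do not depend on the dimension.
\end{itemize}
\end{rks}

\section{Assumptions and notation}\label{Hyp}
Let $H$ and $U$ be Hilbert spaces, complex unless otherwise stated, and identified with their duals. Scalar products are linear in the first variable, and $L^{-*}$ stands for $(L^*)^{-1}$. Throughout the paper we assume the following.
\begin{itemize}
\item[\bf(H1)] $A$ generates a strongly continuous group on $H$.
\item[\bf(H2)] $B\in\Cont(U,\Do(A^*)')$, that is, $B^*\in\Cont(\Do(A^*),U)$.
\item[\bf(H3)] For each $T>0$ there is a constant $c_1(T)$ with
\[
\int_0^T\|B^*e^{-tA^*}x\|^2\ud t\le c_1(T)\|x\|^2,\qquad x\in\Do(A^*).
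\]
\item[\bf(H4)] There are $T_0>0$ and $c_2>0$ with
\[
c_2\|x\|^2\le\int_0^{T_0}\|B^*e^{-tA^*}x\|^2\ud t,\qquad x\in\Do(A^*).
\]
\end{itemize}
We denote by $T_*\ge0$ the infimum of the possible values of $T_0$. We call $B$ \emph{bounded} if $B\in\Cont(U,H)$. The extension $\wA\in\Cont(H,\Do(A^*)')$ of $A$ is defined by $\la\wA x,y\ra=\la x,A^*y\ra$. Note that $\wA x\in H$ if and only if $x\in\Do(A)$.

A \emph{trajectory} of $(A,B)$ is a function $x\in C(\R;H)$ which solves $x'=\wA x+Bu$, in the sense of distributions, for some control $u\in L^2_{\mathrm{loc}}(\R;U)$. We use two classical facts (see \cite{TW}). Under (H1)--(H3), each $x_0\in H$ and each control determine a unique trajectory with $x(0)=x_0$, which depends continuously on them. Hypothesis (H4) then holds if and only if any two states are joined by a trajectory in time $T_0$.

\begin{deff}
A \emph{feedback} is a linear map $F:\Do(F)\subset H\to U$ with the following properties. The operator $A_F:=\wA+BF$, with domain $\Do(F)$, takes its values in $H$ and generates a strongly continuous group. The map $F$ is continuous for the graph norm of $A_F$, and there is a constant $c$ with
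\begin{equation}\label{adm}
\int_0^1\|Fe^{tA_F}x_0\|^2\ud t\le c\|x_0\|^2,\qquad x_0\in\Do(F).
\end{equation}
We call $A_F$ a \emph{closed-loop generator}.
\end{deff}
By density, all the orbits of $e^{tA_F}$ are trajectories. The converse is also true.

\begin{lem}\label{orbits}
If all the orbits of a strongly continuous group $e^{tG}$ on $H$ are trajectories of $(A,B)$, then $G$ is a closed-loop generator.
\end{lem}
\begin{proof}
The orbit of $x_0$ has a unique control $\mathcal{C}x_0$ with values in $(\ker B)^\perp$. The linear map $\mathcal{C}:H\to L^2_{\mathrm{loc}}(\R;U)$ has a closed graph, so it is continuous. By uniqueness, $\mathcal{C}e^{sG}x_0=(\mathcal{C}x_0)(\cdot+s)$. Hence, for $x_0\in\Do(G)$, the function $\mathcal{C}x_0$ belongs to $H^1_{\mathrm{loc}}$ and has derivative $\mathcal{C}Gx_0$. Set $Fx_0:=(\mathcal{C}x_0)(0)$. Then $F$ is continuous on $\Do(G)$ and $(\mathcal{C}x_0)(t)=Fe^{tG}x_0$, which gives \eqref{adm}. The equation at $t=0$ gives $Gx_0=\wA x_0+BFx_0$.
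\end{proof}

We shall have to apply several feedbacks in succession. The next notion makes this possible when they are unbounded.

\begin{deff}
Let $(A_1,B_1)$ satisfy (H1)--(H3) on $H$, possibly with another control space. We say that $(A,B)$ can be \emph{converted} into $(A_1,B_1)$ if some isomorphism $X$ of $H$ maps the set of trajectories of $(A_1,B_1)$ onto that of $(A,B)$. If $B$ is bounded, we require in addition that
\[
A_1=X^{-1}(A+BF)X,\qquad B_1=X^{-1}B,\qquad F\in\Cont(H,U).
\]
We write $A\conv A_1$ when there is no need to name the control operators.
\end{deff}
\begin{rks}${}$
\begin{itemize}
\item Conversions can be composed. A change of variables, which gives the system $(L^{-1}AL,L^{-1}B)$ with $(L^{-1}B)^*:=B^*L^{-*}$, is a conversion.
\item The converted system satisfies (H4) \emph{with the same time $T_0$}. By Lemma \ref{orbits}, each of its closed-loop generators is similar to a closed-loop generator of $(A,B)$.
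\item Reversing time exchanges the trajectories of $(A,B)$ and $(-A,B)$. Thus $(-A,B)$ satisfies (H1)--(H4), and $A\conv A_1$ is equivalent to $-A\conv-A_1$.
\end{itemize}
\end{rks}

Finally, suppose that an orthonormal basis $(e_j)_{j\ge1}$ of $H$ is given, and let $V_k$ be the span of $e_1,\dots,e_k$. A bounded operator or a generator $G$ is called \emph{triangular} if $V_k\subset\Do(G^*)$ and $G^*V_k\subset V_k$ for all $k$. Its \emph{diagonal} is the sequence $\la e_j,G^*e_j\ra$. If $L$ is a triangular isomorphism, so is $L^{-1}$, and $L^{-1}GL$ is triangular with the same diagonal as $G$. Eigenvalues are always repeated according to their algebraic multiplicity.

\begin{lem}\label{diagonal}
The eigenvalues of a triangular generator $G$ with compact resolvent are the terms $\mu_j$ of its diagonal.
\end{lem}
\begin{proof}
For $\mu\in\mathbb{C}$, let $E$ be the Riesz projection of $G^*$ at $\bar\mu$ (zero if $\bar\mu$ is not an eigenvalue). On $V_k$ it coincides with the Riesz projection of $G^*|_{V_k}$, so $\dim EV_k=\#\{j\le k:\mu_j=\mu\}$. As $E$ has finite rank and $\bigcup V_k$ is dense, $EV_k=EH$ for large $k$.
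\end{proof}

\section{On the real parts of the eigenvalues}\label{Real}
\subsection{Reflection of a system}
Let $Q\in\Cont(H)$ be self-adjoint and suppose that
\begin{equation}\label{ARE}
\la A^*x,y\ra+\la x,A^*y\ra+\la Qx,y\ra=\la B^*x,B^*y\ra,\qquad x,y\in\Do(A^*).
\end{equation}
This is the Riccati equation of \cite{Vest}, in variables for which the Gramian is the identity. With $A_1:=-A^*-Q$, it can be rewritten as
\begin{equation}\label{conj}
\wA x-BB^*x=A_1x,\qquad x\in\Do(A^*),
\end{equation}
which is the conjugation used in \cite[Theorem 3.1]{Vest}. We need to know that $A_1$ is again the generator of a control system, with the same trajectories. The construction below is modelled on the two defect operators of a contraction \cite{NF}.

\begin{prop}\label{reflection}
If \eqref{ARE} holds, then $A\conv-A^*-Q$.
\end{prop}
\begin{proof}
If $B$ is bounded, \eqref{conj} says that the generator $A-BB^*$ extends the generator $A_1$. They are therefore equal, and we take $B_1=B$.

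In the general case we replace $U$ by $(\ker B)^\perp$, so that $B^*$ has dense range. By \eqref{ARE}, $-(A^*+Q/2)$ generates a semigroup of contractions. So does its adjoint, and hence the Hermitian form
\begin{equation}\label{q}
q(x,y):=\la Ax,y\ra+\la x,Ay\ra+\la Qx,y\ra
\end{equation}
is nonnegative on $\Do(A)=\Do(A_1^*)$. Taking the quotient by its kernel and completing, we obtain a Hilbert space $U_1$ and an operator $B_1^*\in\Cont(\Do(A),U_1)$ with dense range, such that $q(x,y)=\la B_1^*x,B_1^*y\ra$. Equivalently,
\begin{equation}\label{conj1}
\wA_1x+B_1B_1^*x=Ax,\qquad x\in\Do(A).
\end{equation}
For $\phi(t)=e^{-tA_1^*}\phi_0$ with $\phi_0\in\Do(A)$, we have $\|B_1^*\phi\|^2=(\|\phi\|^2)'-\la Q\phi,\phi\ra$. Thus $(A_1,B_1)$ satisfies (H1)--(H3).

Let $\mathcal{V}\subset H\times H\times U\times U_1$ be the closure of the space of quadruples
\[
(x,f,u,v)=(a+b,\;Aa+A_1b,\;-B^*b,\;B_1^*a),\qquad a\in\Do(A),\ b\in\Do(A^*).
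\]
Every element of $\mathcal{V}$ satisfies
\begin{gather}
f=\wA x+Bu=\wA_1x+B_1v,\label{both}\\
2\re\la f,x\ra+\la Qx,x\ra=\|v\|^2-\|u\|^2.\label{energy}
\end{gather}
It suffices to check this on the above quadruples. There \eqref{both} follows from \eqref{conj} and \eqref{conj1}. In \eqref{energy} the terms involving both $a$ and $b$ cancel, and the others are given by \eqref{ARE} and \eqref{q}.

We claim that every triple $(x,f,u)\in H\times H\times U$ with $f=\wA x+Bu$ can be completed to an element of $\mathcal{V}$. Choose $b_k\in\Do(A^*)$ with $u_k:=-B^*b_k\to u$. Fix a real $s$ in the resolvent set of $A$ and set
\[
x_k:=x+(s-\wA)^{-1}B(u_k-u),\qquad f_k:=\wA x_k+Bu_k=f+s(x_k-x).
\]
Then $(x_k,f_k)\to(x,f)$ in $H\times H$. By \eqref{conj}, $a_k:=x_k-b_k$ satisfies $\wA a_k=f_k-A_1b_k\in H$. So $a_k\in\Do(A)$ and $(x_k,f_k,u_k,B_1^*a_k)\in\mathcal{V}$. Applying \eqref{energy} to differences, we see that $B_1^*a_k$ converges. This proves the claim. Again by \eqref{energy}, the fourth component is unique and depends linearly and continuously on $(x,f,u)$.

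Now let $x$ be a trajectory of $(A,B)$ with control $u$, and let $x_\varepsilon,u_\varepsilon$ be their mollifications in time. The claim gives continuous functions $v_\varepsilon$ such that $(x_\varepsilon,x_\varepsilon',u_\varepsilon,v_\varepsilon)$ takes its values in $\mathcal{V}$. We apply \eqref{energy} to the difference of two such quadruples and integrate over a bounded interval. Since $x_\varepsilon\to x$ locally uniformly and $u_\varepsilon\to u$ in $L^2_{\mathrm{loc}}$, the functions $v_\varepsilon$ converge in $L^2_{\mathrm{loc}}$. By \eqref{both}, $x$ is a trajectory of $(A_1,B_1)$. The reverse inclusion is proved by exchanging the two systems and using \eqref{conj1} in place of \eqref{conj}.
\end{proof}

\begin{cor}\label{mirror}
For every real number $c$, $A\conv-A^*+c$.
\end{cor}
\begin{proof}
Consider a system satisfying (H1)--(H4) whose generator is $G+a$, where $a\in\R$ and $\|e^{tG}\|\le Me^{\gamma|t|}$ for $t\in\R$. We still call its control operator $B$. For $w>2(\gamma-a)$, Urquiza's Gramian
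\[
\la\Lambda x,y\ra:=\int_0^\infty e^{-wt}\la B^*e^{-t(G+a)^*}x,B^*e^{-t(G+a)^*}y\ra\ud t
\]
is bounded and coercive by (H3) and (H4). The same integral over $(\tau,\infty)$ equals $e^{-w\tau}\la\Lambda e^{-\tau(G+a)^*}x,e^{-\tau(G+a)^*}y\ra$. Differentiating at $\tau=0$, we see that the change of variables $L=\Lambda^{1/2}$ leads to \eqref{ARE} with $Q=wI$. Proposition \ref{reflection} and another change of variables give
\[
G+a\conv-G^*+a',\qquad a':=-a-w.
\]
Every $a'<a-2\gamma$ is obtained in this way. Reversing time, we also obtain every $a'>a+2\gamma$. Hence, for $\rho$ large enough,
\[
A\conv-A^*+\rho\conv A+2\rho\conv-A^*+c.\qedhere
\]
\end{proof}

\subsection{A triangular Riccati equation}
We now replace the number $w$ by a sequence. Fix $M$ and $\gamma\ge0$ such that $\|e^{tA}\|\le Me^{\gamma|t|}$ for all $t$.

\begin{prop}\label{riccati}
Let $A$ be triangular and let $W=\diag(w_j)$, where $2\gamma<w_-\le w_j\le w_+<\infty$. There is a triangular isomorphism $L$ such that $(L^{-1}AL,L^{-1}B)$ satisfies \eqref{ARE} with $Q=W$. Moreover, for $\xi\in\bigcup V_k$,
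\begin{equation}\label{bounds}
\int_0^\infty e^{-w_+t}\|B^*e^{-tA^*}\xi\|^2\ud t\le\|L^*\xi\|^2\le\int_0^\infty e^{-w_-t}\|B^*e^{-tA^*}\xi\|^2\ud t.
\end{equation}
\end{prop}
\begin{proof}
Let $A_k$, $B_k$, $W_k$ be the adjoints of $A^*|_{V_k}$, $B^*|_{V_k}$, $W|_{V_k}$. The matrix $A_k$ is lower triangular, and its diagonal entries satisfy $|\re\lambda_j|\le\gamma$. We construct by induction invertible lower triangular matrices $L_k$, each of which is the upper left block of the next one, such that
\begin{equation}\label{finite}
A_k\Lambda_k+\Lambda_kA_k^*+Q_k=B_kB_k^*
\end{equation}
with $\Lambda_k=L_kL_k^*$ and $Q_k=L_kW_kL_k^*$.

Suppose that $L_{k-1}$ is known (for $k=1$ the corresponding blocks are empty). Write
\[
A_k=\begin{pmatrix}A_{k-1}&0\\a&\lambda_k\end{pmatrix},\qquad
B_k=\begin{pmatrix}B_{k-1}\\b\end{pmatrix},\qquad
N=\begin{pmatrix}L_{k-1}&0\\\ell&1\end{pmatrix}.
\]
We look for a row $\ell$ and a real number $m$ such that \eqref{finite} holds with
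\[
\Lambda_k=N\diag(I,m)N^*,\qquad Q_k=N\diag(W_{k-1},w_km)N^*.
\]
The upper left block of \eqref{finite} is the induction hypothesis. The lower left block is equivalent to
\begin{equation}\label{row}
\lambda_k\ell+\ell\big(L_{k-1}^*A_{k-1}^*L_{k-1}^{-*}+W_{k-1}\big)=bB_{k-1}^*L_{k-1}^{-*}-aL_{k-1}.
\end{equation}
The matrix in parentheses is upper triangular with diagonal $\bar\lambda_j+w_j$, and $\re(\lambda_k+\bar\lambda_j+w_j)>0$. So \eqref{row} determines $\ell$. The last diagonal entry of \eqref{finite} then determines $m$, whose coefficient is $2\re\lambda_k+w_k>0$. Both sides being Hermitian, \eqref{finite} now holds. Multiplying it by $N^{-1}$ on the left and by $N^{-*}$ on the right, we find that
\begin{equation}\label{corner}
\lambda_km+m\bar\lambda_k+w_km=\hat b\hat b^*,
\end{equation}
where $\hat b$ is the last row of $N^{-1}B_k$. Hence $m\ge0$, and
\[
0\le w_-\Lambda_k\le Q_k\le w_+\Lambda_k.
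\]

For $\xi\in V_k$, set $\xi(t)=e^{-tA^*}\xi\in V_k$ and $p(t)=\la\Lambda_k\xi(t),\xi(t)\ra$. Equation \eqref{finite} gives $p'(t)=\la Q_k\xi(t),\xi(t)\ra-\|B^*\xi(t)\|^2$, so
\[
w_-p(t)-\|B^*\xi(t)\|^2\le p'(t)\le w_+p(t)-\|B^*\xi(t)\|^2.
\]
We multiply the first inequality by $e^{-w_-t}$ and the second by $e^{-w_+t}$, and integrate over $(0,\infty)$. Since $p(t)=O(e^{2\gamma t})$, we obtain \eqref{bounds} with $\la\Lambda_k\xi,\xi\ra$ as the middle term. By (H3) and (H4), $cI\le\Lambda_k\le CI$ with positive constants independent of $k$. In particular $m>0$, and $L_k:=N\diag(I,\sqrt m)$ completes the induction.

The operator $L_k^*$ extends $L_{k-1}^*$ and maps $V_k$ onto itself. The uniform bounds show that these operators define an isomorphism $L^*$ of $H$. By \eqref{finite},
\[
\la L^*A^*\xi,L^*\eta\ra+\la L^*\xi,L^*A^*\eta\ra+\la WL^*\xi,L^*\eta\ra=\la B^*\xi,B^*\eta\ra
\]
for $\xi,\eta\in\bigcup V_k$. This space is dense and invariant under $e^{tA^*}$, so it is a core for $A^*$ and the identity extends to $\Do(A^*)$. With $x=L^*\xi$ and $y=L^*\eta$, it is the required equation.
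\end{proof}

\begin{thm}\label{realshift}
Let $A$ be triangular and let $R=\diag(r_j)$, where $(r_j)$ is any bounded real sequence. Then $A\conv A+LRL^{-1}$ for some triangular isomorphism $L$.
\end{thm}
\begin{proof}
Apply Proposition \ref{riccati} with $W=R+c$, where $c$ is a large constant, and set $\hat A=L^{-1}AL$. Proposition \ref{reflection} and then Corollary \ref{mirror} give
\[
A\conv\hat A\conv-\hat A^*-R-c\conv\hat A+R\conv A+LRL^{-1}.\qedhere
\]
\end{proof}

\section{On the imaginary parts of the eigenvalues}\label{Imag}
Since $Q$ is self-adjoint in \eqref{ARE}, the preceding method cannot move the frequencies. We shall add a skew-adjoint operator to $A$ and absorb it by a change of variables. The invertibility of this change of variables comes from the next lemma, a version for contraction semigroups of the angle inequality of Mandelstam and Tamm \cite{MT}.

\begin{lem}\label{angle}
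Let $Z(t)=e^{-t\mathcal{A}}$ be a semigroup of contractions. Let $K$ be skew-adjoint with $\|K\|\le\delta$, and set $Z_K(t)=e^{-t(\mathcal{A}+K)}$. If $T\ge 0$, $\delta T\le\pi$ and $\|z\|=1$, then
\[
1-\re\int_0^T\la KZ_K(t)z,Z(t)z\ra\ud t\ge\cos(\delta T).
\]
\end{lem}
\begin{proof}
By density we may take $z\in\Do(\mathcal{A})$. The form $q(x,y)=\la\mathcal{A}x,y\ra+\la x,\mathcal{A}y\ra$ is nonnegative. Hence, for each $t\ge0$,
\[
[a,b]_t:=\re\la a(t),b(t)\ra+\re\int_0^tq(a(s),b(s))\ud s
\]
is a nonnegative symmetric form on $C([0,t];\Do(\mathcal{A}))$. Take $a(s)=Z_K(s)z$ and $b(s)=Z(s)z$. Differentiation shows that $[a,a]_t=[b,b]_t=1$, and that $f(t):=[a,b]_t$ satisfies
\[
f(0)=1,\qquad f'(t)=-\re\la Ka(t),b(t)\ra.
\]
So the quantity to be estimated is $f(T)$. As $\re\la Ka(t),a(t)\ra=0$,
\[
|f'(t)|\le\delta\|a(t)\|\,\|b(t)-f(t)a(t)\|\le\delta\,[b-f(t)a,b-f(t)a]_t^{1/2}=\delta\sqrt{1-f(t)^2}.
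\]
The continuous function $\arccos f$ vanishes at $0$, and its derivative is at most $\delta$ wherever $|f|<1$. Therefore $\arccos f(T)\le\delta T$.
\end{proof}

\begin{thm}\label{imagshift}
Let $A$ be triangular and let $0\le\delta<\pi/(2T_0)$. There is a triangular isomorphism $L$ with the following property. For every skew-adjoint $K$ with $\|K\|\le\delta$, the operator $L^{-1}AL+K$ is similar to a closed-loop generator of $(A,B)$. If $B$ is bounded, then moreover $A\conv L^{-1}AL+K$.
\end{thm}
\begin{proof}
Fix $\omega_0>\gamma$. For $\omega>\omega_0$, let $L$ be given by Proposition \ref{riccati} with all the $w_j$ equal to $2\omega$, and set $Z(t)=e^{-t(L^{-1}AL+\omega)}$. The inequalities \eqref{bounds} are now equalities, so
\[
\|Z(t)^*L^*\xi\|^2=\int_t^\infty e^{-2\omega s}\|B^*e^{-sA^*}\xi\|^2\ud s,\qquad t\ge0.
\]
Thus $Z(t)$ is a contraction. The right-hand side is at most $C_0e^{-2(\omega-\omega_0)t}\|\xi\|^2$, with $C_0$ independent of $\omega$, whereas $\|L^*\xi\|^2\ge c_2e^{-2\omega T_0}\|\xi\|^2$. It follows that
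\[
\|Z(t)\|\le C_1e^{-(\omega-\omega_0)(t-T_0)},\qquad C_1:=(C_0/c_2)^{1/2}e^{\omega_0T_0}.
\]
Since $C_1$ does not depend on $\omega$ and $\cos(\delta T_0)>0$, we can fix $\omega$ such that
\begin{equation}\label{tail}
\delta\int_{T_0}^\infty\|Z(t)\|\ud t\le\tfrac12\cos(\delta T_0).
\end{equation}

From now on we write $(A,B)$ for $(L^{-1}AL,L^{-1}B)$, so that \eqref{ARE} holds with $Q=2\omega I$. Set $G=A+K$, $A_1=-A^*-2\omega$ and $Z_K(t)=e^{-t(G+\omega)}$. The $Z_K(t)$ are contractions for $t\ge0$, and we can define bounded operators $Y$ and $X$ by
\[
Yz:=\int_0^\infty Z(t)^*KZ_K(t)z\ud t=\int_0^\infty e^{tA_1}Ke^{-tG}z\ud t,\qquad X:=I-Y.
\]
Lemma \ref{angle} with $T=T_0$, together with \eqref{tail}, gives
\[
\re\la Xz,z\ra\ge\tfrac12\cos(\delta T_0)\|z\|^2,\qquad z\in H.
\]
Hence $X$ is an isomorphism.

Let $z\in\Do(G)=\Do(A)$. The function
\[
y(t):=Ye^{tG}z=\int_{-\infty}^te^{(t-s)A_1}Ke^{sG}z\ud s
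\]
is a mild solution of $y'=A_1y+Ke^{tG}z$. It is of class $C^1$, so it is a classical solution. In particular $Yz\in\Do(A^*)$ and $YGz=A_1Yz+Kz$. Using \eqref{conj}, we get
\[
XGz=Az-A_1Yz=\wA Xz+BB^*Yz.
\]
In other words, $\wA+BF=XGX^{-1}$ for
\[
F:=B^*YX^{-1},\qquad\Do(F):=X\Do(A).
\]
The identity $A_1Yz=YGz-Kz$ shows that $F$ is continuous for the graph norm. The control associated with $x_0=Xz$ is $B^*y(t)$, and \eqref{ARE} gives
\[
\|B^*y\|^2=-(\|y\|^2)'-2\omega\|y\|^2+2\re\la Ke^{tG}z,y\ra.
\]
Integration over $(0,1)$ proves \eqref{adm}. So $F$ is a feedback.

If $B$ is bounded, $F$ extends to a bounded operator. The generator $A+BF$ extends the generator $XGX^{-1}$, so they are equal and $A\conv G$.
\end{proof}

\section{On the spectrum of the closed-loop operator}\label{Spec}
\subsection{The pole placement theorem}
\begin{thm}\label{main}
Assume {\rm(H1)--(H4)} and suppose that $A$ has a compact resolvent. Let $(\lambda_j)$ be its eigenvalues, listed in any order, and let $(d_j)$ be a bounded complex sequence.
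\begin{itemize}
\item[(a)] If $T_*\limsup|\im d_j|<\pi/2$, there is a feedback $F$ such that $A_F$ has a compact resolvent and its eigenvalues are exactly the numbers $\lambda_j+d_j$, with their algebraic multiplicities.
\item[(b)] If $B$ is bounded, the same conclusion holds without the condition on $\im d_j$, and with $A_F=A+BF$ for some $F\in\Cont(H,U)$.
\end{itemize}
\end{thm}
If $A$ has only finitely many eigenvalues, the condition in (a) is understood to be empty.
\begin{proof}
In each root space of $A^*$, choose a basis in which $A^*$ is upper triangular. To the $p$-th occurrence of a value $\lambda$ in the sequence $(\lambda_j)$, attach the $p$-th vector of the basis associated with $\bar\lambda$. The span $V_k$ of the first $k$ vectors is invariant under $A^*$. Let $V$ be the closure of $\bigcup V_k$.

\medskip
\emph{First case: $V=H$.} In finite dimension the result is Wonham's theorem, so let $H$ be infinite-dimensional. After orthonormalization, $A$ is triangular with diagonal $(\lambda_j)$. In case (a), choose $T_0>T_*$ and $N$ such that
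\begin{equation}\label{step}
\frac{T_0}{m}\sup_{j>N}|\im d_j|<\frac\pi2
\end{equation}
holds with $m=1$. In case (b), take any $T_0>T_*$ and any $N$, and choose an integer $m$ for which \eqref{step} holds.

We begin with the first $N$ eigenvalues. By (H4), the finite-dimensional pair $(A_N,B_N)$, defined as in the proof of Proposition \ref{riccati}, is controllable. Wonham's theorem gives $F_0\in\Cont(H,U)$, vanishing on $V_N^\perp$, such that $A_N+B_NF_0|_{V_N}$ has the eigenvalues $\lambda_j+d_j$, $j\le N$. Define $A_0$ by
\[
A_0^*=A^*+F_0^*B^*,\qquad\Do(A_0^*)=\Do(A^*).
\]
A perturbation by an admissible observation operator followed by a bounded operator preserves generation and admissibility \cite[Theorem 5.4.2]{TW}. Applying this to $A^*$ and $-A^*$, we see that $(A_0,B)$ satisfies (H1)--(H3). As $\wA_0=\wA+BF_0$, it has the same trajectories as $(A,B)$, so $A\conv A_0$. The resolvent of $A_0$ is compact because $\Do(A^*)$ is compactly embedded in $H$. The range of $F_0^*$ lies in $V_N$. Hence, after a change of orthonormal basis within $V_N$, the operator $A_0$ is triangular, with diagonal $\lambda_j+d_j$ for $j\le N$ and $\lambda_j$ for $j>N$.

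Let $R$ and $S$ be the diagonal operators whose entries are $0$ for $j\le N$, and respectively $\re d_j$ and $\im d_j$ for $j>N$. Theorem \ref{realshift} gives $A_0\conv A_0+L_0RL_0^{-1}$. The new system is triangular and satisfies (H4) in time $T_0$. By \eqref{step}, Theorem \ref{imagshift} applies to it with the skew-adjoint operator $iS/m$. In case (b) the result is again a converted triangular system, controllable in the same time $T_0$, so we can apply Theorem \ref{imagshift} $m$ times. In both cases we obtain a feedback $F$, bounded in case (b), such that $A_F$ is similar to
\begin{equation}\label{normalform}
A_0+K,\qquad K:=L_0RL_0^{-1}+\frac{i}{m}\sum_{l=1}^mL_lSL_l^{-1},
\end{equation}
where the $L_l$ are triangular isomorphisms. This operator has a compact resolvent and is triangular with diagonal $(\lambda_j+d_j)$. We conclude by Lemma \ref{diagonal}.

\medskip
\emph{General case.} The space $V$ is invariant under $e^{tA^*}$. The restrictions of $A^*$ and $B^*$ to $V\cap\Do(A^*)$ are the adjoints of a system on $V$ which satisfies (H1)--(H4). The first case gives a feedback $F_V$ for it. Let $P$ be the orthogonal projection onto $V$. If $x$ is a trajectory of $(A,B)$, then $Px$ is a trajectory of the system on $V$, with the same control.

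For $x_0\in H$, drive \eqref{open} with the closed-loop control that $F_V$ associates with $Px_0$. Then $Px$ is the closed-loop orbit of $Px_0$. Consequently $x_0\mapsto x(t)$ is a strongly continuous group. By Lemma \ref{orbits}, its generator has the form $A_F$, and in case (b) we can take $F=F_VP$. This group coincides with $e^{tA}$ on the invariant subspace $V^\perp$, and it induces the closed-loop group of $F_V$ on the quotient.

For large real $s$, the resolvent $\mathcal{R}(s)$ of $A_F$ is therefore a $2\times2$ block triangular operator with compact diagonal blocks. So $\mathcal{R}(s')\mathcal{R}(s)$ is compact. Since $s'\mathcal{R}(s')\mathcal{R}(s)\to\mathcal{R}(s)$ in norm as $s'\to\infty$, $\mathcal{R}(s)$ is compact too. Finally, no eigenvector of $A$ is orthogonal to all the root vectors of $A^*$, so the part of $A$ in $V^\perp$ has empty spectrum. The Riesz projections of $A_F$ thus vanish on $V^\perp$, and they have the same ranks as those of the quotient.
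\end{proof}

For a real equation one wants a real feedback. The only additional requirement is symmetry.

\begin{prop}\label{realcase}
In Theorem \ref{main}, suppose that $(A,B)$ is the complexification of a real system. Suppose that there is an involution $j\mapsto j'$ of the indices with $\lambda_{j'}=\bar\lambda_j$ and $d_{j'}=\bar d_j$. Then $F$ can be chosen real.
\end{prop}
\begin{proof}
We repeat the construction in real Hilbert spaces, with block triangular operators. The first block contains all the eigenvalues with $|\lambda_j|\le\rho$, and it is treated by Wonham's theorem over $\R$. We take $\rho$ so large that the remaining indices satisfy \eqref{step} and $|\im\lambda_j|>\sup_k|d_k|$. Each remaining pair $\{j,j'\}$ gives a real block of dimension two.

Only two points need to be adapted. In Proposition \ref{riccati}, $W$ is scalar on each block and $\lambda_k$ becomes a matrix. Then \eqref{row} is a Sylvester equation, and it is uniquely solvable by the same inequality on the eigenvalues. The unknown $m$ is a symmetric matrix determined by a Lyapunov equation. It is nonnegative by \eqref{corner}, with $\lambda_k^*$ in place of $\bar\lambda_k$, because the spectrum of $\lambda_k+w_k/2$ lies in the open right half-plane. The rest of that proof is unchanged.

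The second point is the choice of $K$ in Theorem \ref{imagshift}. Consider a diagonal block of $L^{-1}AL$ with eigenvalues $\alpha\pm i\beta$, $\beta>0$. It has the form $\alpha I+\Sigma+\theta J$, where $\Sigma$ is symmetric with eigenvalues $\pm\sigma$, $J$ is a rotation through a right angle and $\theta=(\sigma^2+\beta^2)^{1/2}$. To replace $\beta$ by $\beta+s>0$, we add the real skew-adjoint block
\[
\big((\sigma^2+(\beta+s)^2)^{1/2}-\theta\big)J,
\]
whose norm is at most $|s|$. The direct sum of these blocks replaces $iS/m$. By the choice of $\rho$, the frequencies $\beta$ remain positive during the $m$ steps.
\end{proof}

\subsection{Unbounded control operators}
The restriction in Theorem \ref{main}(a) is needed even for the string
\begin{equation}\label{string}
y_{tt}=y_{xx}\quad\text{on }(0,\pi),\qquad y(t,0)=0,\qquad y_x(t,\pi)=u(t).
\end{equation}
Here $H$ is the energy space and $U=\mathbb{C}$. The operator $A$ is skew-adjoint with simple eigenvalues $\lambda_{\pm k}=\pm i(k-\frac12)$, $k\ge1$, and $B^*$ has constant modulus on the normalized eigenvectors. The functions $e^{\lambda_jt}$ form an orthogonal basis of $L^2(0,2\pi)$. Hence (H1)--(H4) hold and $T_*=2\pi$.

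\begin{prop}\label{sharp}
No feedback gives to \eqref{string} the spectrum $\mu_{\pm k}=\pm i(k-\frac34)$, $k\ge1$. For this sequence, $T_*|\im(\mu_j-\lambda_j)|=\pi/2$ for all $j$.
\end{prop}
\begin{proof}
Suppose that $F$ is such a feedback, and let $x_j$ be an eigenvector of $A_F$ for $\mu_j$. Let $\Phi\in\Cont(L^2(0,2\pi),H)$ map a control to the state reached from $0$ at time $2\pi$. The trajectory $e^{\mu_jt}x_j$ has the control $e^{\mu_jt}Fx_j$, and $e^{2\pi A}=-I$. Therefore
\begin{equation}\label{moment}
(e^{2\pi\mu_j}+1)x_j=(Fx_j)\,\Phi(e^{\mu_j\cdot}).
\end{equation}
As $e^{2\pi\mu_j}=\pm i$, we have $Fx_j\ne0$. Let $E$ be the Riesz projection of $A_F$ at $\mu_{-1}$. By \eqref{moment}, $E\Phi$ vanishes on $e^{\mu_jt}$ for every $j\ne-1$. After multiplication by $e^{it/2}$, these functions become $e^{\pm i(k-1/4)t}$, $k\ge1$. By a theorem of Levinson, the latter family is complete in $L^2(0,2\pi)$ (see \cite[Chapter 3, Section 3]{Young}). So $E\Phi=0$. Applying $E$ to \eqref{moment} with $j=-1$ gives $x_{-1}=0$, a contradiction.
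\end{proof}
\begin{rk}
This proves that $\pi/2$ is the best constant valid for all systems. We do not claim that \eqref{kadec} is necessary for a given system and a given sequence.
\end{rk}
\begin{ex}
Let $\Omega\subset\R^n$ be a smooth domain contained in a ball of radius $r$, with a Dirichlet control in $L^2(\partial\Omega)$ on the whole boundary. The wave equation in $L^2(\Omega)\times H^{-1}(\Omega)$ satisfies (H1)--(H4) with $T_*\le2r$ (see \cite{K94}). So a single feedback gives to the modes any bounded sequence of damping rates and, at the same time, shifts their frequencies by any sequence $(s_j)$ with $\limsup|s_j|<\pi/(4r)$. The Schr\"odinger equation in $H^{-1}(\Omega)$ satisfies (H1)--(H4) with $T_*=0$ (see \cite{Machtyngier}). For this equation every bounded displacement can be assigned, although $B$ is unbounded.
\end{ex}

\subsection{Bounded control operators}
For distributed control of waves, Theorem \ref{main} leads to a complete answer. Let $\Omega\subset\R^n$ be a smooth bounded domain, let $\mathcal{O}\subset\Omega$ be open, and consider
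\begin{equation}\label{wave}
y''-\Delta y=\mathbf{1}_{\mathcal{O}}u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,
\end{equation}
with $H=H^1_0(\Omega)\times L^2(\Omega)$ and $U=L^2(\mathcal{O})$. This system is exactly controllable if, for instance, $\mathcal{O}$ is a neighbourhood of the boundary. See \cite{BLR} for the general geometric condition. Set $c_\Omega=(2\pi)^{-n}v_n|\Omega|$, where $v_n$ is the volume of the unit ball.

\begin{cor}\label{drum}
Assume that \eqref{wave} is exactly controllable. A family of complex numbers is the family of eigenvalues of $A+BF$ for some $F\in\Cont(H,U)$ if and only if it can be indexed by $j\in\mathbb{Z}\setminus\{0\}$ in such a way that
\begin{equation}\label{weyl}
\sup_j\big|\mu_j-i\sgn(j)\,(|j|/c_\Omega)^{1/n}\big|<\infty.
\end{equation}
In particular, let $\Omega'\subset\R^n$ be another smooth bounded domain. A real bounded feedback can give to \eqref{wave} exactly the eigenvalues of the uncontrolled Dirichlet wave equation on $\Omega'$ if and only if $|\Omega'|=|\Omega|$.
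\end{cor}
\begin{proof}
Let $\nu_\pm(r,G)$ be the number of eigenvalues $\mu$ of $G$ with $0<\pm\im\mu\le r$. Weyl's law with sharp remainder \cite{Seeley} reads
\begin{equation}\label{count}
\nu_\pm(r,A)=c_\Omega r^n+O(r^{n-1}),\qquad r\to\infty.
\end{equation}
Thus the eigenvalues of $A$, ordered by their imaginary parts, satisfy \eqref{weyl}. Sufficiency now follows from Theorem \ref{main}(b).

For necessity we use the comparison theorem of Markus and Matsaev (\cite{MM}, see also \cite[\S8]{Markus}). It states that if $A$ is skew-adjoint with compact resolvent and $K$ is bounded, there are constants $a$ and $C$ such that, for $r>a$,
\[
|\nu_\pm(r,A+K)-\nu_\pm(r,A)|\le C\big(\nu_\pm(r+a,A)-\nu_\pm(r-a,A)+1\big).
\]
So $A+BF$ also satisfies \eqref{count}. Its eigenvalues lie in the strip $|\re\mu|\le\|BF\|$, and only finitely many of them are real. This gives \eqref{weyl}. The last assertion follows from \eqref{count} for $\Omega'$ and from Proposition \ref{realcase} with $j'=-j$.
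\end{proof}

\section{On the growth of the closed-loop group}\label{Growth}
The spectrum of a generator need not determine the growth of its group, and the operators \eqref{normalform} need not be normal. However, we are free to choose the order of the eigenvalues in the construction. For conservative systems, a suitable order removes the difficulty.

\begin{thm}\label{growth}
In either case of Theorem \ref{main}, suppose that $A$ is skew-adjoint. Set $\alpha_-=\inf\re d_j$ and $\alpha_+=\sup\re d_j$. Then $F$ can be chosen so that, in addition, for every $\varepsilon>0$ there is a constant $c_\varepsilon$ with
\[
c_\varepsilon^{-1}e^{(\alpha_--\varepsilon)t}\|x_0\|\le\|e^{tA_F}x_0\|\le c_\varepsilon e^{(\alpha_++\varepsilon)t}\|x_0\|,\qquad t\ge0,\quad x_0\in H.
\]
\end{thm}
\begin{proof}
We may suppose that $H$ is infinite-dimensional, and we use an orthonormal basis of eigenvectors of $A$. Choose $N$ and $m$ as in \eqref{step}. We reorder the indices $j>N$ as follows. Group them into the finite shells
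\[
I_p:=\{j>N:\ p^2\le|\lambda_j|<(p+1)^2\},\qquad p=0,1,\dots,
\]
and list the shells one after another. Fix a half-open square containing all the $d_j$, and consider its dyadic subdivisions. Within each shell, order the indices lexicographically according to the nested dyadic squares that contain $d_j$. Then, for every dyadic square $\Delta$ and every $p$, the set $\{j\in I_p:d_j\in\Delta\}$ is an interval of integers. We call it a cell of generation $g$ if $\Delta$ belongs to the $g$-th subdivision.

With this order, construct $F$ as in Theorem \ref{main}, so that $A_F$ is similar to the operator $A_0+K$ of \eqref{normalform}. The subspace $V_N^\perp$ is invariant under its group, and $A_0$ coincides with $A$ there. The quotient is finite-dimensional, with eigenvalues $\lambda_j+d_j$, $j\le N$. The growth bound of a $2\times2$ block triangular group is the larger of those of its diagonal blocks. It therefore suffices to study $A+K$ on $V_N^\perp$.

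For an interval $J$ of indices larger than $N$, let a subscript $J$ denote compression to the closed span of $(e_j)_{j\in J}$. Such a compression is multiplicative on bounded triangular operators. Hence \eqref{normalform} gives, for $j_0\in J$,
\[
\|K_J-d_{j_0}I\|\le\kappa\sup_{j\in J}|d_j-d_{j_0}|,\qquad\kappa:=\sum_{l=0}^m\|L_l\|\,\|L_l^{-1}\|.
\]
Given $\varepsilon>0$, fix $g$ so large that the right-hand side is at most $\varepsilon/2$ for all the cells of generation $g$.

We claim that $(z-A-K)^{-1}$ is bounded on the half-plane $\re z\ge\alpha_++\varepsilon$. This half-plane contains no spectrum, and the resolvent has norm at most $1$ when $\re z\ge\|K\|+1$. By compactness, it remains to consider the points with $p^2\le|\im z|<(p+1)^2$, where $2p-1\ge\|K\|+1$.

For such a point, divide the indices into consecutive intervals: the union of the shells before $I_{p-1}$, the cells of generation $g$ in $I_{p-1}$, $I_p$ and $I_{p+1}$, and the union of the shells after $I_{p+1}$. There are at most $3\cdot4^g+2$ intervals. The operator $z-A-K$ is block triangular for this decomposition, and its off-diagonal blocks have norm at most $\|K\|$.

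On the first and last intervals we have $|z-\lambda_j|\ge2p-1\ge\|K\|+1$, so the diagonal block has an inverse of norm at most $1$. On a nonempty cell $J$, the operator $A_J$ is skew-adjoint, so $\|(z-A_J-d_{j_0})^{-1}\|\le1/\varepsilon$ and the diagonal block has an inverse of norm at most $2/\varepsilon$. Solving the triangular system, we bound $\|(z-A-K)^{-1}\|$ by a constant that depends only on $g$, $\varepsilon$ and $\|K\|$. This proves the claim.

By the Gearhart--Pr\"uss theorem, a semigroup on a Hilbert space whose resolvent is bounded on the right half-plane is exponentially stable \cite[Theorem V.1.11]{EN}. Applied to $A+K-\alpha_+-\varepsilon$, it gives the upper estimate. The same argument on $\re z\le\alpha_--\varepsilon$ bounds $e^{-tA_F}$ and gives the lower estimate.
\end{proof}

\begin{rks}${}$
\begin{itemize}
\item In the setting of Proposition \ref{realcase}, if the $d_j$ are real, the same proof applies with the pairs $\{j,j'\}$ as units, and the feedback of Theorem \ref{growth} is real. When the frequencies are moved as well, we have proved Theorem \ref{growth} only for complex feedbacks.
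\item Exact controllability is necessary in Theorem \ref{growth}, by Russell's classical argument. Indeed, the choice $d_j=-1$ gives $\|e^{TA_F}\|<1$ for some $T$. Then $e^{TA_F}-e^{TA}$ is invertible, and its range consists of states that can be reached from $0$ in time $T$.
\end{itemize}
\end{rks}

\end{document}
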